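# Pooled Trust: Dominant and Exactly Fair Crowd Incentives from Constantly Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A requester who checks every answer against the ground truth can make honest work a dominant strategy and pay each worker for her own accuracy. The Deep Bayesian Trust mechanism of Goel and Faltings achieves this while checking only a few workers. Its guarantees, however, are limits for infinitely many tasks per worker and infinitely many gold tasks, and they cover only workers who treat all tasks alike. We give a mechanism with bounded rewards and a constant number of tasks per worker that is exactly fair and strictly incentive compatible against all strategies. For an informative crowd, its expected number of gold tasks is bounded independently of the number $n$ of workers. The mechanism keeps secret who shares tasks with whom. If this is announced, we show that $\Theta(\sqrt{\log n})$ tasks per worker are necessary and sufficient for dominant incentives with constantly many gold tasks.

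## 1 Introduction

Rewards in crowdsourcing are computed from two kinds of evidence. Gold tasks, whose answers come from an oracle, are reliable but expensive. Peer answers are cheap, but they tie a worker's reward to the skill and honesty of other people. Goel and Faltings (2019) combine the two. They measure a few workers on gold tasks and then measure every further worker against one who has already been measured. Their main theorem says that truthful work is then dominant among *uniform* strategies, which treat all tasks alike.

That theorem lets the number of tasks shared by two peers tend to infinity. The oracle is the first peer, so the number of gold tasks tends to infinity too. With finite batches, each step inverts a noisy matrix. The inverse is biased, it can be arbitrarily large, and its error is inherited by later workers.

In this paper, we introduce the ***Pooled Trust*** mechanism, which has none of these problems. It treats half of the crowd as a single peer and removes that peer's noise with a bounded, exactly unbiased estimator. We also determine how large batches must be when workers know their peers. Our contributions are the following:

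- Under the hypotheses of Goel and Faltings' main theorem, truthful work is strictly dominant among **all** strategies with a **constant** batch size. Rewards are bounded, and each task goes to at most two workers. An informative crowd needs $O(1)$ gold tasks in expectation.
- Each worker's expected reward is **exactly** what she would earn if all her answers were checked, even if workers collude.
- If the crowd is informative on average, **one** task per worker is enough. For binary answers, the resulting reward range and gold cost have optimal order.
- For assignments announced in advance, with $m$ tasks per worker, the optimal gold cost of dominant incentives is $ne^{-\Theta(m^2)}$, up to an additive constant.

All proofs are in the supplementary material that follows the conclusions.

## 2 Related Work

One line of work relies on verification. Gao, Wright and Leyton-Brown (2016) check each worker with a fixed probability. Zarkoob, Fu and Leyton-Brown (2019) reduce the cost by letting this probability depend on the reports. Both obtain dominant strategies, but with bounded rewards they verify a constant fraction of the tasks.

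A second line uses only peer answers (Dasgupta and Ghosh 2013). Kong's DMI mechanism (2020; 2024) makes truthful reporting weakly dominant among uniform strategies with $2K$ tasks, where $K$ is the number of possible answers. It pays permuted answers as well as honest ones, and its payments depend on the peer's quality. Frongillo (2026) shows that its dominance fails against non-uniform peers. Surrogate scoring rules (Liu, Wang and Chen 2020) treat a random peer as one noisy source and invert its noise, following Natarajan et al. (2013). We borrow this idea. Their noise rates are estimated from many tasks under uniform strategies.

The closest mechanisms mix the two lines. De Alfaro et al. (2016) use a hierarchy with constant supervision and obtain an equilibrium guarantee. Goel and Faltings (2019) obtain dominance and fairness in the limit. We use their model and target reward, and Section 7 uses their transitive update. We know of no earlier mechanism that is strictly dominant with finite batches, bounded rewards and constant gold cost.

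Our matrix estimator combines two known devices. The first is a Fourier representation of the inverse (Childs, Kothari and Somma 2017; Wang, McArdle and Berta 2024). The second is the Poisson product estimator of an exponential (Wagner 1987), variants of which appear in randomized Hamiltonian simulation (Kiumi and Koczor 2024). Exact simulation from a random number of samples is the theme of Bernoulli factories (Nacu and Peres 2005). We also draw on spectral methods for groups of workers (Zhang et al. 2016) and on uniform concentration over labelings of a sparse random graph (Guédon and Vershynin 2016).

## 3 Model

There are $n$ workers. Tasks have independent ground truths $G\in[K]$ with a known prior $P$. Put $p=\min_gP(g)>0$ and $D=\operatorname{diag}(P)$. If worker $i$ solves a task with truth $g$, she observes $x$ with probability $A_i[g,x]$. Observations are independent given the truths, and the proficiency matrices $A_i$ are unknown to the mechanism. Solving a whole batch of $m$ tasks costs $C^E$, split equally among its tasks. Utility is reward minus cost.

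**Definition 1 (Strategies).** A strategy chooses, possibly adaptively and at random, which tasks of the batch to solve. It then produces all reports as a randomized function of all the observations. It is *truthful* if it solves every task and reports every observation unchanged. It is *uniform* if it either solves every task and applies one stochastic matrix $S_i$ independently to each, or solves none and draws its reports independently from one distribution.

As in Goel and Faltings' model, a strategy sees a task only through its observed answer and, here, its position in the batch.

**Definition 2 (Trustworthiness and Accuracy).** $T_i[g,y]$ is the probability that worker $i$ reports $y$ on a task with truth $g$, averaged over the positions in her batch. Her accuracy is $R_i=\operatorname{tr}T_i-1$.

If her report $Y$ on a random task of her batch is checked, then
$$\mathbb E\big[\mathbf 1\{Y=G\}/P(G)-1\big]=R_i. \tag{1}$$

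**Definition 3 (Incentive Compatibility).** A mechanism is dominant strategy incentive compatible (DSIC) for a worker if the truthful strategy strictly maximizes her expected utility whatever the others do. It is DUSIC if this holds when all workers are restricted to uniform strategies.

**Definition 4 (Gold Cost).** The mechanism may ask an oracle for the truth of any task, adaptively and after seeing reports. The gold cost is the expected number of distinct tasks it asks about.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_K(\cdot)$ for the $K$-th largest singular value, and $e_g$ for a standard basis vector.

## 4 Inverting Trustworthiness Without Bias

The building block of our mechanism converts noisy labels into unbiased substitutes for gold answers. It rests on the following estimator.

**Lemma 1.** *Let $0<\epsilon\le1$. Suppose we can draw i.i.d. real $K\times K$ matrices of norm at most $1$ with unknown mean $J$. There is a procedure that uses $O(\epsilon^{-2})$ draws in expectation and returns a matrix $V$ such that $\|V\|=O(1/\epsilon)$ always, and $\mathbb EV=J^{-1}$ whenever $\sigma_K(J)\ge\epsilon$. The implied constants are absolute.*

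A *pool* is a fixed list of $N$ items. Item $t$ has a known label $z_t\in\mathbb R^K$ with $\|z_t\|\le1$, and a truth $g_t$ that the oracle can reveal. Let
$$J=\frac1N\sum_t z_te_{g_t}^\top,$$
and let $\mu_g$ be the mean label of the items with truth $g$. A *draw* queries a uniformly random item and returns $z_te_{g_t}^\top$, which has mean $J$. Given a threshold $\tau\in(0,1]$, we *calibrate* the pool as follows.

1. **Estimate.** Obtain $V$ from Lemma 1 with $\epsilon=\tau/2$. Query one more random item, with truth $g$, and set $W=e_ge_g^\top V$.
2. **Test.** For $k=1,2,\dots$, let $b_k=\lceil2^{k+5}/\tau^2\rceil$. If $b_k>N$, *audit* the pool by querying every item, and end the test. Otherwise average $b_k$ new draws, and end the test if the average has $\sigma_K\ge3\tau/4$.
3. **Correct.** If there was an audit and it showed $\sigma_K(J)<\tau/2$, set
$$Z_t=Wz_t+\frac{e_{g_t}-(\mathbb EW)\mu_{g_t}}{q},$$
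where $q$ is the probability of an audit for this pool. In all other cases set $Z_t=Wz_t$.

After an audit the whole pool is known, so $q$, $\mathbb EW$ and $\mu_g$ are known too.

**Lemma 2.** *For every pool, with absolute implied constants:*

*(a) for each truth $g$ present in the pool, the average of $\mathbb EZ_t$ over the items with truth $g$ is $e_g$;*

*(b) $\|Z_t\|=O(1/\tau)$ always;*

*(c) if $\sigma_K(J)\ge\tau$, the expected number of queries is $O(\tau^{-2})$.*

Parts (a) and (b) assume nothing about where the labels came from. Poor labels can raise the gold cost, but they cannot introduce bias.

## 5 The Pooled Trust Mechanism

Assume $n$ is even. Otherwise one worker is set aside and checked directly, as in (1). A *slot* is a position in a worker's batch.

> **Mechanism 1: The Pooled Trust Mechanism**
>
> 1. Split the workers uniformly at random into a left half and a right half.
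> 2. Run one or two independent *sessions*. In a session, each worker has $d$ slots. Match the $N=dn/2$ left slots to the $N$ right slots by a secret, uniformly random bijection. Give each matched pair a fresh task.
> 3. Collect all reports. Turn each report $y$ of worker $j$ into a label $\phi_j(y)$, as described below.
> 4. For each session and each half, calibrate the pool formed by the slots of that half.
> 5. If a slot has report $Y$ and is matched to slot $t$, its score is $Z_t[Y]/P(Y)-1$. Pay each worker $\beta$ times her average score.

### Informativeness Criterion

The gold cost can be small only if the reports carry information. We consider two criteria for workers who play uniform strategies, each with a parameter $\sigma\in(0,1]$ chosen by the requester.

The crowd is ***$\sigma$-informative on average*** if $\sigma_K(D\bar T)\ge\sigma$, where $\bar T=\frac1n\sum_jT_j$. For binary answers, this holds with a constant $\sigma$ whenever the mean accuracy is bounded away from zero. For such crowds we use the **single-task version** of the mechanism: one session, $d=1$, $\phi_j(y)=e_y$ and $\tau=\sigma/2$.

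Informative workers can cancel on average, for instance when half of them swap their answers. We therefore call a group $H$ of workers ***$\sigma$-informative*** if
$$\frac1{|H|}\sum_{j\in H}T_jT_j^\top\succeq\sigma^2I .$$
This is a quantitative form of Goel and Faltings' full rank criterion. It holds with $\sigma=\sigma_0\sqrt\alpha$ if a fraction $\alpha$ of the group has $\sigma_K(T_j)\ge\sigma_0$, whatever uniform strategies the rest use.

For such crowds we use the **aligned version**, which has two sessions and parameters
$$\eta=\frac{p\sigma^4}{32K},\qquad \tau=\frac{2\eta}{\sqrt K},\qquad d=\Big\lceil \frac{256K^2}{\eta^2}\Big(1+K^2\ln\frac3\eta\Big)\Big\rceil .$$
Fix an $\eta$-net $\Phi$ of the unit ball of $\mathbb R^K$, contained in the ball, with $|\Phi|\le(3/\eta)^K$. A *labeling* $\phi$ consists of a map $\phi_j:[K]\to\Phi$ for each worker. In a session, let $\hat C(\phi)$ be the average over tasks of $\phi_j(Y)\phi_k(Y')^\top$, where the left worker $j$ reported $Y$ and the right worker $k$ reported $Y'$. Each session uses a labeling that maximizes $\sigma_K(\hat C(\phi))$ in the *other* session.

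## 6 Analysis

Our main theorem holds for every $n$ and involves no limit.

**Theorem 1.** *Suppose that $A_i[g,g]>A_i[g',g]$ for all $g'\ne g$ and that $\beta>C^E/(\operatorname{tr}A_i-1)$. Then both versions of the Pooled Trust mechanism*

*(i) are DSIC for worker $i$;*

*(ii) give her strictly positive expected utility when she is truthful.*

*Regardless of these hypotheses:*

*(iii) The single-task version has $m=1$, and its rewards are always $O(\beta/(p\sigma))$ in absolute value. Its gold cost is $O(\sigma^{-2})$ if the crowd is $\sigma$-informative on average. The implied constants are absolute.*

*(iv) For some $C=C(K,p,\sigma)$, the aligned version has $m\le C$, and its rewards always lie in $[-C\beta,C\beta]$. Its gold cost is at most $C$ if the crowd is $\sigma$-informative.*

The conditions on $A_i$ and $\beta$ are those of Theorem 1 of Goel and Faltings. Informativeness matters only for the gold cost, so a wrong choice of $\sigma$ never damages incentives.

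The next result shows that the dependence on $\sigma$ in (iii) is optimal.

**Proposition 1.** *Let $K=2$, let $P$ be uniform, and let $0<\theta\le1/4$. Consider a mechanism that assigns one task per worker and at most two workers per task, possibly at random, before seeing any report. Suppose its rewards lie in $[-B,B]$ and worker $i$'s expected reward is always $R_i$. Suppose also that its gold cost is at most $\gamma\le n/(16B)$ on each of two crowds: one in which every $T_j$ has diagonal entries $(1+\theta)/2$, and one in which they are $(1-\theta)/2$. Then*
$$B\ge\frac1{2\theta}\qquad\text{and}\qquad\gamma\ge\frac1{64B^2\theta^4}.$$

Both crowds are $\sigma$-informative on average with $\sigma=\theta/2$. For large $n$, constant gold cost therefore requires a reward range of order $1/\sigma$, and at that range the gold cost is $\Omega(\sigma^{-2})$.

**Limitation.** Unlike Deep Bayesian Trust, Mechanism 1 consults the oracle and pays after all reports are in. An uninformative crowd can cause a full audit. The labeling search in the aligned version is exhaustive; replacing it by a heuristic affects only the gold bound. Finally, workers who could recognize and coordinate on particular shared tasks are outside the model.

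### Fairness of Rewards

Goel and Faltings call a mechanism fair if a worker's expected reward is proportional to her accuracy and unaffected by her peers. Our mechanism has this property exactly, in expectation over the secret matching and the calibration.

**Theorem 2.** *Let the reports of the whole crowd be any randomized joint function of all workers' observations. Given the truths and reports in all slots, the expected reward of worker $i$ is*
$$\frac\beta m\sum_{\text{slots of }i}\Big(\frac{\mathbf 1\{Y=G\}}{P(G)}-1\Big).$$
*In particular, her expected reward is $\beta R_i$, which is zero if her reports are independent of the truths.*

## 7 When Peers Are Announced

Suppose now that the assignment is fixed and public, so that incentives must hold however a worker's particular peers behave. Constant batches are then impossible.

**Theorem 3.** *Fix an assignment in which each worker has at most $m$ tasks and shares tasks with at most $\Delta$ others, and each task has at most $r$ workers. Let all entries of all $A_j$ be at least $a>0$. Every DUSIC mechanism with rewards in $[-B,B]$ has, when all workers are truthful, gold cost at least*
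$$\frac{nC^E}{2Br}(Ka)^{m\Delta}.$$
*One can always take $\Delta\le(r-1)m$.*

For fixed $a$, $r$ and $B/C^E$, constant gold cost thus needs $m=\Omega(\sqrt{\log n})$. If each worker has boundedly many peers, it needs $m=\Omega(\log n)$. To reach the smaller bound, we pass trust between *teams* of $w$ workers. Two teams can share $w^2$ tasks while each member solves only $w$ of them.

Put $\rho=p\sigma^2/3$. The parameters $w$, $s$ and $L\ge2$ are chosen in the proof.

> **Mechanism 2: The Team Trust Mechanism**
>
> 1. Form $\lfloor n/w\rfloor$ teams of size $w$. Divide them into at most $1+n2^{-L}$ components, each with between $3$ and $2^{L+1}$ teams. In a component, three *root* teams form a cycle in which each is the parent of the next. The other teams hang below the roots at depth at most $L$, and every team has at most two children.
> 2. Each member of a team shares three tasks with each member of its parent: a *test* task, a *link* task and a *pay* task. Each member of a root also has one *solo* task. Leftover workers become a child of a team with fewer than two children, and receive only pay tasks.
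> 3. For a team $v$, let $\Omega_v$ be the $wK\times wK$ matrix whose entry $((k,y'),(j,y))$ is $1/w$ if $k\in v$ reported $y'$ and the parent's member $j$ reported $y$ on their test task, and $0$ otherwise. Define $\Omega'_v$ in the same way from the link tasks.
> 4. Team $v$ *passes* if $\sigma_K(\Omega_v)\ge2\rho$. Let the columns of $\Psi_v$ be the top $K$ left singular vectors of $\Omega_v$. For $k\in v$, let $z_k(y)\in\mathbb R^K$ be $\sqrt w$ times row $(k,y)$ of $\Psi_v$.
> 5. For a root $v$, query $s$ solo tasks sampled with replacement, and let $\hat\Lambda_v$ be the average of $z_k(Y)e_G^\top D^{-1/2}$ over them. For any other team $v$ with parent $u$, let $\hat\Lambda_v=\Psi_v^\top\Omega'_v\Psi_u\hat\Lambda_u^{-\top}$.
> 6. Let worker $i$ have parent team $u$. If some team on the path from $u$ up to the first root fails, check one of her pay tasks and pay $\beta(\mathbf 1\{Y=G\}/P(G)-1)$. Otherwise let $W=D^{-1/2}\hat\Lambda_u^{-1}$, or $W=0$ if $\hat\Lambda_u$ is undefined or $\sigma_K(\hat\Lambda_u)<\rho/2$, and pay
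> $$\beta\Big(\frac1w\sum_{j\in u}\big(Wz_j(Y_j)\big)[Y_{ij}]-1\Big),$$
> where $Y_j$ and $Y_{ij}$ are the reports of $j$ and $i$ on their pay task.

A worker can be paid as soon as she, the teams above her and the roots of her component have reported.

**Theorem 4.** *Let $0<\varepsilon<1$. There are $c,C>0$, depending only on $K,p,\sigma,\varepsilon$, with the following property. For all $n$ and $m$, Mechanism 2 (or direct checking, if $n$ or $m$ is below a constant) uses a fixed assignment with at most $m$ tasks per worker and at most two workers per task. Its rewards lie in $[-C\beta,C\beta]$, and under uniform strategies:*

*(i) every worker's expected reward is within $\beta\varepsilon$ of $\beta R_i$;*

*(ii) it is DUSIC for every worker with $A_i[g,g]>A_i[g',g]+2\varepsilon$ for all $g'\neq g$ and $\beta(\operatorname{tr}A_i-1-2\varepsilon)>C^E$;*

*(iii) if every team is $\sigma$-informative, the gold cost is at most $C(1+ne^{-cm^2})$.*

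**Corollary 1.** *Fix $C^E>0$ and $r\ge2$. Consider truthful crowds in which the entries, the smallest singular values and the margins $A_j[g,g]-A_j[g',g]$ of all $A_j$ are bounded below by positive constants. With an announced assignment and a sufficiently large constant reward range, the least batch size that permits DUSIC with gold cost $O(1)$ is $\Theta(\sqrt{\log n})$.*

## 8 Conclusions

With a secret assignment, the incentives of full verification can be reproduced exactly using constant batches, bounded rewards and constantly many gold tasks in expectation. With an announced assignment, dominance at constant gold cost needs batches of order $\sqrt{\log n}$, and these suffice. In that setting our rewards are fair only up to $\varepsilon$. Whether exact fairness is possible there at the same batch size remains open.

## Supplementary Material

We repeatedly use two facts. First, $\sigma_K$ is $1$-Lipschitz in the operator norm. Second, an average of $b$ independent matrices of Frobenius norm at most $1$ has mean squared Frobenius deviation at most $1/b$, and the same bound holds for sampling without replacement.

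### Proof of Lemma 1

Fix an even smooth function $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. By Fourier inversion, $\psi(x)=\int_0^\infty\omega(u)\cos(ux)\,du$ for a rapidly decreasing $\omega$. Let $h(\xi)=\int_\xi^\infty\omega(u)\,du$, which also decreases rapidly. For $|x|\ge1$, Fubini's theorem gives
$$\int_0^\infty h(\xi)\sin(\xi x)\,d\xi=\int_0^\infty\omega(u)\frac{1-\cos ux}{x}\,du=\frac{1-\psi(x)}x=\frac1x. \tag{2}$$

For a matrix $X$, write $\tilde X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $c_0=\int_0^\infty|h|$. Sample $\xi$ with density $|h|/c_0$, and put $a=\xi/\epsilon$ and $b=\sqrt{1+a^2}$. Sample $\kappa\sim\text{Poisson}(ab)$, take draws $X_1,\dots,X_\kappa$, and form
$$U=\prod_{k=1}^{\kappa}\frac{aI+\mathrm i\tilde X_k}{b}.$$
Let $V$ be the lower left block of $(c_0/\epsilon)\operatorname{sign}(h(\xi))\,e^{ab-a^2}\operatorname{Im}U$, with the imaginary part taken entrywise.

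Each $\tilde X_k$ is real symmetric with norm at most $1$, so every factor of $U$ has norm at most $1$. Also $ab-a^2=a/(a+b)\le1/2$. Hence $\|V\|\le\sqrt e\,c_0/\epsilon$ and $\mathbb E\kappa\le\mathbb Ea^2+1/2=O(\epsilon^{-2})$.

By independence of the draws,
$$\mathbb E[U\mid\xi]=\exp\big(a(aI+\mathrm i\tilde J)-abI\big)=e^{a^2-ab}e^{\mathrm ia\tilde J}.$$
Thus $\mathbb EV$ is the lower left block of $\epsilon^{-1}\int_0^\infty h(\xi)\sin(\xi\tilde J/\epsilon)\,d\xi$. The eigenvalues of $\tilde J$ are plus and minus the singular values of $J$. If $\sigma_K(J)\ge\epsilon$, this matrix equals $\tilde J^{-1}$ by (2), and its lower left block is $J^{-1}$. ∎

### Proof of Lemma 2

By Chebyshev's inequality, the average in stage $k$ is at distance at least $\tau/4$ from $J$ with probability at most $16/(\tau^2b_k)\le2^{-k-1}$.

Suppose $\sigma_K(J)<\tau/2$. The test can end without an audit only after such a deviation, so $q\ge1/2$. Part (b) then follows from $\|W\|=O(1/\tau)$. The average in (a) is
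$$(\mathbb EW)\mu_g+q\cdot\frac{e_g-(\mathbb EW)\mu_g}{q}=e_g .$$

Suppose $\sigma_K(J)\ge\tau/2$. No correction is made, so (b) holds. Let $f_g$ be the frequency of truth $g$ in the pool. Then $Je_g=f_g\mu_g$ and $\mathbb EW=\operatorname{diag}(f)J^{-1}$. Hence $(\mathbb EW)\mu_g=e_g$, which is (a).

If $\sigma_K(J)\ge\tau$, the test continues past a stage only after a deviation. Stage $k$ is therefore reached with probability at most $4^{1-k}$. It costs at most $b_k$ queries, even if it is an audit. Since $\sum_k4^{1-k}b_k=O(\tau^{-2})$, part (c) follows. ∎

### Proof of Theorem 2

Fix a session and let $\pi$ be its matching. Let $\mathcal F$ record the split, the truth in every slot, all observations and reports, and the matching of the other session if there is one.

Given the split, the joint probability of $\pi$ and the slot truths of this session is $\frac1{N!}\prod_{\text{left slots}}P(G)$ if $\pi$ matches equal truths, and zero otherwise. The rest of $\mathcal F$ is generated without further reference to $\pi$. So, given $\mathcal F$, the matching is uniform over the bijections that preserve truths. In particular, a slot with truth $g$ is matched to a uniformly random opposite slot with truth $g$.

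The labels of this session are determined by $\mathcal F$, because the labeling is either fixed or chosen from the other session. The pools are indexed by slots, so they too are determined by $\mathcal F$. Their calibration is therefore independent of $\pi$ given $\mathcal F$.

By Lemma 2(a), the partner $t$ of a slot with truth $G$ satisfies $\mathbb E[Z_t\mid\mathcal F]=e_G$. The slot's conditional expected score is thus $\mathbf 1\{Y=G\}/P(G)-1$. Averaging over slots and applying (1) completes the proof. ∎

### Proof of Theorem 1

**Parts (i) and (ii).** By Theorem 2, worker $i$'s expected utility is a sum of one term per task, and no term depends on the other workers. Fix one of her tasks. Condition on her random coins and on the truths and potential observations of her other tasks. This determines whether she solves the task, and leaves its truth distributed as $P$.

If she does not solve it, her report is fixed and the term is $0$. If she solves it, her report is a function $f$ of her observation on it, and the term is
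$$\frac1m\Big(\beta\Big(\sum_xA_i[f(x),x]-1\Big)-C^E\Big).$$
By the hypotheses, this is uniquely maximized by the identity, where it is positive. The truthful strategy attains the maximum on every task. A strategy that skips or misreports some task with positive probability earns strictly less.

**Part (iii).** The reward bounds in (iii) and (iv) follow from Lemma 2(b).

Given the split, the matrix $J$ of a pool is an average of $N$ independent matrices with means $T_j^\top D$. Including the randomness of the split gives $\mathbb E\|J-\bar T^\top D\|_F^2\le2/N$. Hence $\sigma_K(J)<\sigma/2$ has probability at most $8/(N\sigma^2)$. In that event the pool costs at most $N$ queries, and otherwise Lemma 2(c) applies. The gold cost is $O(\sigma^{-2})$.

**Part (iv).** Implied constants now depend on $K,p,\sigma$. There are $O(n)$ tasks, so it suffices to show that all four pools have $\sigma_K(J)\ge\tau$ with probability $1-O(1/n)$.

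Let $\Gamma_H$ be the average of $T_jT_j^\top$ over the half $H\in\{\mathrm L,\mathrm R\}$. By Chebyshev's inequality, both halves have $\Gamma_H\succeq\sigma^2I/2$ with probability $1-O(1/n)$. Fix such a split.

Let $M_H(\phi)$ be the matrix whose column $g$ is the average over $j\in H$ of $\sum_yT_j[g,y]\phi_j(y)$. Then $\|M_H(\phi)\|\le\sqrt K$, and
$$C(\phi):=\mathbb E\hat C(\phi)=M_{\mathrm L}(\phi)\,D\,M_{\mathrm R}(\phi)^\top .$$
The choice $\phi_j(y)=T_j[\cdot,y]/\sqrt K$ lies in the unit ball and gives $M_H=\Gamma_H/\sqrt K$. For this choice $\sigma_K(C)\ge p\sigma^4/(4K)=8\eta$. Rounding it to $\Phi$ changes $C$ by at most $2\eta$, so some labeling has $\sigma_K(C)\ge6\eta$.

Now fix a labeling and one entry of $\hat C$. Given the matching, this entry is an average of $N$ independent variables in $[-1,1]$. By Hoeffding's inequality, it differs from its conditional mean by more than $x$ with probability at most $2e^{-Nx^2/2}$. A transposition of the matching changes the conditional mean by at most $4/N$. Exposing the matching one slot at a time, Azuma's inequality bounds the probability that the conditional mean deviates by more than $x$ by $2e^{-Nx^2/32}$.

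Take $x=\eta/(2K)$, and take a union bound over the entries and the at most $(3/\eta)^{K^2n}$ labelings. By the choice of $d$, with probability at least $1-4K^2e^{-n}$ we have $\|\hat C(\phi)-C(\phi)\|\le\eta$ for all $\phi$. The maximizer $\hat\phi$ then has $\sigma_K(C(\hat\phi))\ge4\eta$. Consequently $\sigma_K(M_H(\hat\phi)D)\ge4\eta/\sqrt K=2\tau$ for both halves.

Under uniform strategies, the session that uses $\hat\phi$ is independent of $\hat\phi$. Its pool matrix for half $H$ has mean $M_H(\hat\phi)D$ and mean squared deviation at most $1/N$. So $\sigma_K(J)\ge\tau$ except with probability at most $1/(N\tau^2)=O(1/n)$. ∎

### Proof of Proposition 1

Write answers as $\pm1$. Let $E_i$ be the event that worker $i$'s task is queried. Summed over all workers and both crowds, the probabilities of these events are at most $4\gamma$. Fix a worker $i$ for whom both probabilities are at most $4\gamma/n$.

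Let $\mathbb P_\pm$ describe the two crowds with $i$'s report replaced by a fair coin. This multiplies the probability of any outcome by at most $1/(1-\theta)\le2$. So $\mathbb P_\pm(E_i)\le1/(2B)$, and the gold cost under $\mathbb P_\pm$ is at most $2\gamma$.

Let $u$ be her reward, $Y$ her report and $G$ the truth of her task. If she were always correct, outcomes would have density $1+YG$ with respect to $\mathbb P_\pm$, and her expected reward would rise from $0$ to $1$. Thus $\mathbb E_\pm[uYG]=1$. The event $E_i$ contributes at most $1/2$ to this expectation.

Outside $E_i$, the conditional mean of $G$ given the mechanism's view is $\pm\theta Y'$, where $Y'$ is her partner's report, or $0$ if she has no partner. Put $f=uYY'\mathbf 1_{E_i^c}$. Then $\mathbb E_+f\ge1/(2\theta)$ and $\mathbb E_-f\le-1/(2\theta)$. Since $|f|\le B$, we get $B\ge1/(2\theta)$, and the two views have total variation distance at least $1/(2B\theta)$.

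The assignment and the reports have the same law under $\mathbb P_+$ and $\mathbb P_-$. Given the view so far, each new gold answer has means $\mu$ and $-\mu$ under the two laws, with $|\mu|\le2\theta\le1/2$. It contributes divergence $\mu\ln\frac{1+\mu}{1-\mu}\le4\mu^2\le16\theta^2$. By the chain rule, the total divergence is at most $32\theta^2\gamma$. Pinsker's inequality gives $1/(2B\theta)\le4\theta\sqrt\gamma$. ∎

### Proof of Theorem 3

Fix worker $i$, and let $E_i$ be the event that some task of hers is queried. Let everyone who shares a task with her report uniformly at random, and let all other workers be truthful. Compare two strategies for $i$: being truthful, and drawing reports without effort from the distribution $\sum_gP(g)A_i[g,\cdot]$.

All reports, the truths outside her batch and the mechanism's coins have the same joint law in the two cases. These variables determine whether $E_i$ occurs, and they determine her reward if it does not. Her expected rewards therefore differ by at most $2B\Pr(E_i)$. DUSIC forces $\Pr(E_i)\ge C^E/(2B)$.

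Now let $i$ be truthful and make her peers truthful too. This affects at most $m\Delta$ reports. For each of them, the probability of any value given the truths changes from $1/K$ to at least $a$. So every outcome keeps at least a fraction $(Ka)^{m\Delta}$ of its probability, and $\Pr(E_i)\ge(Ka)^{m\Delta}C^E/(2B)$ in the truthful profile. Sum over $i$, noting that each query is counted at most $r$ times. ∎

### Proof of Theorem 4

Let $w=\min(\lfloor m/10\rfloor,\lfloor n/3\rfloor)$ and $L=\lfloor\lambda w^2\rfloor$. The constants $\lambda$, $s$ and $w_0\ge s$ are fixed in Step 3. If $w<w_0$, give each worker one task and check it. The resulting cost $n$ satisfies (iii) for large $C$, and the other claims follow from (1).

Assume $w\ge w_0$. Each worker has at most $9w+1\le m$ tasks. For any reports $y_j$,
$$\frac1w\sum_{j\in u}\|z_j(y_j)\|^2\le\|\Psi_u\|_F^2=K. \tag{3}$$
Together with $\|W\|\le2/(\rho\sqrt p)$, this bounds the rewards.

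**Step 1: the tests.** Define the $wK\times K$ matrix
$$\Theta_v[(k,y),g]=T_k[g,y]\sqrt{P(g)/w},$$
and let $\Lambda_v=\Psi_v^\top\Theta_v$. Then $\|\Lambda_v\|\le\|\Theta_v\|_F\le1$. If $u$ is the parent of $v$, both $\Omega_v$ and $\Omega_v'$ have mean $\Theta_v\Theta_u^\top$.

Take unit vectors $x,x'\in\mathbb R^{wK}$, with blocks $x_k,x'_j\in\mathbb R^K$. Then $x^\top\Omega_vx'$ is a sum of $w^2$ independent terms bounded in absolute value by $\|x_k\|\|x'_j\|/w$. The squares of these bounds sum to $1/w^2$. So the sum has variance at most $1/w^2$, and by Hoeffding's inequality it deviates by more than $\rho/2$ with probability at most $2e^{-\rho^2w^2/8}$. The same holds for $\Omega'_v$.

The operator norm is at most twice the maximum of the bilinear form over two $1/4$-nets of the sphere, each of size at most $9^{wK}$. For $w_0$ large, this gives
$$\Pr\big(\|\Omega_v-\Theta_v\Theta_u^\top\|>\rho\big)\le 2\cdot81^{wK}e^{-\rho^2w^2/8}\le e^{-\rho^2w^2/16}=:\zeta .$$
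Call $v$ *typical* if this norm is at most $\rho$. A typical team that passes has $\sigma_K(\Lambda_v\Theta_u^\top)\ge\rho$, and hence $\sigma_K(\Lambda_v)\ge\rho$.

If all teams are $\sigma$-informative, then $\sigma_K(\Theta_v)\ge\sigma\sqrt p$ for each team, so $\sigma_K(\Theta_v\Theta_u^\top)\ge3\rho$. Every typical team then passes. The gold cost is at most
$$3s(1+n2^{-L})+n(L+1)\zeta .$$
This is $O(1+ne^{-cm^2})$ if $w=\lfloor m/10\rfloor$, and $O(1)$ if $w=\lfloor n/3\rfloor$. Part (iii) follows.

**Step 2: error along a path.** Let the uniform strategies now be arbitrary. Fix worker $i$, and number the teams on her path $0,\dots,k$, from the root to her parent $u$, so that $k\le L$. The tests and estimates of these teams use none of her reports and no pay task. This also holds if she belongs to a root, because there are three roots.

Condition on the test data of these teams, and suppose that all of them are typical and pass. Define
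$$\Xi_0=\Lambda_0^{-1}\hat\Lambda_0-I,\qquad \Xi_l=\Lambda_l^{-1}\Psi_l^\top\Omega'_l\Psi_{l-1}\Lambda_{l-1}^{-\top}-I\quad(l\ge1).$$
These matrices use disjoint tasks, so they are independent, and each has mean zero. Let $\nu_l=\mathbb E\|\Xi_l\|_F^2$. By (3), $\nu_0\le\frac{K}{p\rho^2}(\frac1s+\frac1w)$. By the variance bound in Step 1, $\nu_l\le K^2/(\rho^4w^2)$ for $l\ge1$. Hence
$$\sum_l\nu_l\le\nu:=\frac{2K}{p\rho^2s}+\frac{\lambda K^2}{\rho^4}.$$

If $\|\Xi_l\|_F>1/2$, let $F_l=I$. Otherwise let $F_l=I+\Xi_l$ when $k-l$ is even, and $F_l=(I+\Xi_l)^{-\top}$ when it is odd. With probability at least $1-4\nu$, all $\|\Xi_l\|_F\le1/2$. In that event the update reads
$$\Lambda_l^{-1}\hat\Lambda_l=(I+\Xi_l)\big(\Lambda_{l-1}^{-1}\hat\Lambda_{l-1}\big)^{-\top},$$
so $\Lambda_u^{-1}\hat\Lambda_u=F_kF_{k-1}\cdots F_0$.

We have $(I+\Xi)^{-1}=I-\Xi+\Xi^2(I+\Xi)^{-1}$, and $\|(I+\Xi)^{-1}\|\le2$ when $\|\Xi\|_F\le1/2$. Truncation shifts the mean of $\Xi_l$ by at most $2\nu_l$ in Frobenius norm. Therefore
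$$\|\mathbb EF_l-I\|_F\le4\nu_l,\qquad\mathbb E\|F_l-I\|_F^2\le4\nu_l .$$
Let $\Pi_l=F_l\cdots F_0$, $\Pi_{-1}=I$ and $x_l=\mathbb E\|\Pi_l-I\|_F^2$. Expanding $\Pi_l-I=(\Pi_{l-1}-I)+(F_l-I)\Pi_{l-1}$ and using independence,
$$x_l\le x_{l-1}+12\nu_l\,\mathbb E\big(1+\|\Pi_{l-1}-I\|_F\big)^2\le x_{l-1}+24\nu_l(1+x_{l-1}).$$
So $x_k\le e^{24\nu}-1\le48\nu$ provided $\nu\le1/24$.

Hence, for $0<\delta\le1/2$, we have $\|\Lambda_u^{-1}\hat\Lambda_u-I\|\le\delta$ except with probability at most $4\nu+48\nu/\delta^2$. When this bound holds, $\sigma_K(\hat\Lambda_u)\ge\rho/2$.

**Step 3: rewards.** Let $Q=I$ if worker $i$ is checked directly, and $Q=W\Lambda_uD^{1/2}$ otherwise. This matrix is independent of her pay tasks, and its law does not depend on her strategy. Since
$$\frac1w\sum_{j\in u}\sum_yT_j[g,y]z_j(y)=\frac{\Lambda_ue_g}{\sqrt{P(g)}},$$
her expected reward is
$$\beta\Big(\sum_{g,y}T_i[g,y]\,\mathbb EQ[y,g]-1\Big). \tag{4}$$
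We always have $\|Q-I\|\le3/(\rho\sqrt p)$. When the final bound of Step 2 holds, $\|Q-I\|\le2\delta/\sqrt p$. Thus
$$\|\mathbb EQ-I\|\le\frac{2\delta}{\sqrt p}+\frac3{\rho\sqrt p}\Big(4\nu+\frac{48\nu}{\delta^2}+(L+1)\zeta\Big).$$
Choose $\delta$ small, then $s$ large and $\lambda$ small, and finally $w_0$ large, so that the right side is at most $\varepsilon/K$ and $L\ge2$. The entries of $T_i$ sum to $K$, so (4) gives (i).

If she invests effort and reports through $S_i$, then $T_i=A_iS_i$. The coefficient of $S_i[x,y]$ in (4) is $\beta\sum_gA_i[g,x]\,\mathbb EQ[y,g]$, which is within $\beta\varepsilon$ of $\beta A_i[y,x]$. By the margin condition, it is uniquely largest at $y=x$. Finally, by (i), she earns at most $\beta\varepsilon$ without effort and at least $\beta(\operatorname{tr}A_i-1-\varepsilon)$ when truthful. The difference exceeds $C^E$, which proves (ii). ∎

Corollary 1 follows from Theorems 3 and 4 by taking $\varepsilon$ to be a small constant and $\beta$ a large one.
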